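# Monotone affine second-order cone and semidefinite complementarity problems in time nearly linear in the number of digits

Claude

*Autonomous unpublished manuscript*

**Abstract** The proximal point algorithm converges superlinearly if only outer iterations are counted. We bound its total cost in bit operations for monotone affine complementarity problems over products of second-order and semidefinite cones. Suppose that the data are $L$-bit rationals and that some solution has norm at most $2^L$. We show that residual $2^{-L}$ can be reached in time polynomial in the dimension $n$ and nearly linear in $L$. The known bounds for interior-point methods are at least quadratic in $L$. No nondegeneracy, error bound or strict feasibility is assumed. For second-order cones the cost is $\tilde O(n^{2.38}L)$, as for inverting one matrix to $L$ bits. The proof combines rescaling by cone automorphisms with a recursion on the precision. As a consequence, a solvable linear program with $n$ variables and constraints and integer data bounded by $U$ can be solved exactly in $\tilde O(n^{3.38}\log U)$ bit operations.

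**Keywords** Complementarity problem · Second-order cone · Semidefinite programming · Proximal point algorithm · Bit complexity

## 1 Introduction

We consider the problem of finding a point $x$ in an $n$-dimensional Euclidean space such that

$$\mathrm{CP}(F):\quad \langle F(x),x\rangle=0,\quad F(x)\in\mathcal K,\quad x\in\mathcal K. \tag{1.1}$$

Here $\mathcal K=\mathcal K_1\times\cdots\times\mathcal K_q$, and each factor is either a second-order cone (SOC)

$$\mathcal K^{l}:=\{(x_0,\bar x)\in\Re\times\Re^{l-1}\mid \|\bar x\|\le x_0\},\qquad \mathcal K^1:=\Re_+,$$

or a cone of real symmetric positive semidefinite matrices. If all factors are SOCs, then (1.1) is the second-order cone complementarity problem (SOCCP). Throughout the paper $F(x)=Mx+b$ is affine and monotone, that is, $\langle x,Mx\rangle\ge0$ for all $x$. This covers the optimality conditions of linear, convex quadratic, second-order cone and semidefinite programs.

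The proximal point algorithm (PPA) [19] obtains $x^{k+1}$ by approximately solving $\mathrm{CP}(F^k)$, where

$$F^k(x):=F(x)+c_k(x-x^k),\qquad c_k>0. \tag{1.2}$$

Small values of $c_k$ give fast convergence but harder subproblems, so the rate is meaningful only if the work spent on them is counted. Yamashita and Fukushima [24] spoke of *genuine* superlinear convergence when one Newton step per subproblem eventually suffices. Wu and Chen [23] established an approximate form of this property for SOCCP. They assume a local error bound, strict feasibility, nondegeneracy of the limit and a further matrix inequality. More recent methods for semidefinite programs converge superlinearly under other hypotheses [7, 13]. These results describe the final iterations on a fixed instance and do not say when that phase begins.

At a regular root, superlinear convergence has a precise meaning in terms of work. Newton's method with doubling precision computes $L$ digits in time nearly linear in $L$ [2]. The methods with a polynomial bound on all instances do not achieve this. Interior-point and smoothing methods [4, 15] take a number of iterations proportional to $L$, and the iterations work with numbers of about $L$ bits or more; see [5] for semidefinite programs. For linear programs, Ghadiri, Peng and Vempala [9] proved a bound of $\tilde O(n^{2.38}L^2)$ bit operations for methods of the type introduced in [3].

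Two other approaches to high accuracy are known. Iterative refinement [10, 14, 25] calls a solver of limited accuracy repeatedly, but a small number of calls does not by itself bound the total work, as is pointed out in [25]. Algebraic methods need only $O(\log L)$ arithmetic operations, with a factor that is exponential in $n$ [18]. We know of no earlier bound for general second-order cone or semidefinite programs that is polynomial in $n$ and nearly linear in $L$.

In this paper we prove such a bound. Let the data be $L$-bit rationals, and let some solution have norm at most $2^L$. We compute $x,y\in\mathcal K$ with $\|y-F(x)\|\le2^{-L}$ and $\langle x,y\rangle\le2^{-L}$ in

$$\tilde O(n^{2.38}L)\ \text{ bit operations for SOCCP, and }\ \tilde O(\sqrt\nu\,n^{2.38}L)\ \text{ in general.}$$

Here $\nu$ is the number of SOC factors plus the sum of the orders of the semidefinite factors. It follows that, on every solvable monotone affine problem with rational data, PPA reduces the residual at a cost per digit that is polylogarithmic in the number of digits.

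The method rests on the following observation. After each step we rescale the problem by a cone automorphism, so that the current primal and dual points return close to the identity element. We then store the *resolvent* $(I+F)^{-1}$ of the rescaled mapping. The resolvent stays bounded however degenerate the problem is, and $O(m\log n)$ of its bits suffice for the next $m$ steps. Most steps can therefore be carried out at very low precision.

Several ingredients are known. The recursion on the precision is that of the Knuth–Schönhage algorithm for continued fractions [20], which has also been used for lattice reduction [16]. Our Newton step is a rational variant of the short step of Permenter's geodesic method [17]. For the faster bound we use the polyhedral approximation of Ben-Tal and Nemirovski [1] and the solver of [9], both only at accuracy $n^{-O(1)}$.

We use the Euclidean inner product on SOC blocks and the trace inner product on matrix blocks. The adjoint of a linear map $A$ is $A^T$, and $\|A\|$ is its operator norm. Logarithms are binary unless written $\ln$, and we assume $n\ge2$. The notation $\tilde O$ hides factors polylogarithmic in the dimension and in the number of bits.

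Section 2 collects background material. Section 3 presents the outer proximal point algorithm. Section 4 develops the rescaling method for its subproblems. The main results are proved in Sect. 5, and Sect. 6 concludes.

## 2 Preliminaries

This section recalls the Jordan algebra of $\mathcal K$, the cost of matrix computations, and how conic inequalities can be solved to low accuracy.

### 2.1 Jordan algebra associated with $\mathcal K$

The Jordan product is $x\circ y=(x^Ty,\ x_0\bar y+y_0\bar x)$ on an SOC block and $(xy+yx)/2$ on a matrix block. The identity $e$ has blocks $(1,0)$ and $I$, so that $\|e\|^2=\nu$. Every $x$ has a spectral factorization $x=\sum_j\lambda_ju_j$, where the $u_j$ are orthogonal idempotents with sum $e$ and $\|u_j\|^2\in\{\frac12,1\}$. Hence $|\lambda_j|\le\sqrt2\|x\|$.

We have $x\in\mathcal K$ if and only if all $\lambda_j\ge0$, and in that case $\lambda_j\le2\langle x,e\rangle$. Inverses and square roots are defined through the spectral values.

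The quadratic representation $Q_w$ is block diagonal. It equals $2ww^T-(w_0^2-\|\bar w\|^2)\,\mathrm{diag}(1,-I)$ on an SOC block and $x\mapsto wxw$ on a matrix block. For $x\in\mathcal K^l$ we put $\delta(x):=(x_0^2-\|\bar x\|^2)^{1/2}$.

**Lemma 2.1** *Let $w=\sum_j\lambda_ju_j\in\operatorname{int}\mathcal K$.*

(a) *$Q_w$ is self-adjoint, maps $\mathcal K$ onto $\mathcal K$, and has its eigenvalues in $[\min_j\lambda_j^2,\max_j\lambda_j^2]$. Moreover, $Q_wu_j=\lambda_j^2u_j$.*

(b) *If $\mathcal K=\mathcal K^l$, then $\delta(Q_wx)=\delta(w)^2\delta(x)$ for $x\in\mathcal K^l$. On $\operatorname{int}\mathcal K^l$ the function $\ln\delta$ is strictly concave with gradient $x^{-1}$, and*

$$x^{1/2}=\frac{x+\delta(x)e}{\sqrt{2(x_0+\delta(x))}}. \tag{2.1}$$

*Proof* These facts are standard; see [8]. Formula (2.1) is checked on the spectral values. □

### 2.2 Bit complexity

Let $\omega$ be a constant larger than the exponent of matrix multiplication, and let $\alpha$ be a constant smaller than the dual exponent. Put

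$$\bar\omega:=\max\{\omega,\ 5/2-\alpha/2,\ 13/6\}.$$

By [22] we may take $\omega=\bar\omega=2.38$. With fast integer multiplication, two $n\times n$ matrices with $k$-bit dyadic entries can be multiplied exactly in $\tilde O(n^\omega k)$ bit operations.

A *$p$-bit approximation* of a vector or linear map is one with error at most $2^{-p}$ in norm and $O(p+\log n)$ binary places in each entry. Symmetric matrices are stored by their upper triangles. The Gram matrix of these coordinates is diagonal with entries 1 and 2, so adjoints can be formed exactly.

**Lemma 2.2** [6] *Let $k\ge\log n$, and let $B$ be an $n\times n$ matrix with dyadic entries of $O(p+k)$ bits and $\|B\|,\|B^{-1}\|\le2^k$. Then a $p$-bit approximation of $B^{-1}$ can be computed in $\tilde O(n^\omega(p+k))$ bit operations.*

This is the logarithmic stability of recursive block inversion, for which a working precision of $O(p+k\log n)$ bits suffices. We also need the low-accuracy case of the linear programming theorem of [9].

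**Lemma 2.3** [9] *Consider a system $Az=b$, $z\ge0$ in $N$ variables, with data of $O(\log N)$ bits. Suppose that $A$ has full row rank and condition number $N^{O(1)}$, that all solutions have norm $N^{O(1)}$, and that some solution has all entries at least $N^{-O(1)}$. Then, for every constant $C$, a vector $z\ge0$ with $\|Az-b\|\le N^{-C}$ can be computed in $\tilde O(N^{\bar\omega})$ bit operations.*

### 2.3 Conic inequalities at low accuracy

The next lemma is the construction of [1], with rounding errors taken into account.

**Lemma 2.4** *Fix constants $C$ and $C'$. Consider a system of inequalities $\|A_jz+b_j\|\le c_j^Tz+d_j$ with at most $N$ unknowns and $N$ rows in total. Suppose that its coefficients, and the entries of some solution, are at most $N^C$ in absolute value. From $O(\log N)$ bits of the coefficients one can compute, in $\tilde O(N^{\bar\omega})$ bit operations, a point with entries at most $3N^C$ in absolute value that violates no inequality by more than $N^{-C'}$.*

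*Proof* Replace an inequality $\|(v_1,\dots,v_l)\|\le t$ by the chain $\|(t_{i-1},v_i)\|\le t_i$, $1\le i\le l$, where $t_0=0$ and $t_l=t$. Violations along the chain at most add up. It therefore suffices to treat $\|v\|\le t$ with $v\in\Re^2$.

Let $\Theta_j$ be the rotation by $-\pi/2^{j+1}$. Introduce $v^0,\dots,v^m\in\Re^2$ and the linear inequalities

$$v^0\ge|v|,\qquad v^j\ge|\Theta_jv^{j-1}|\quad(1\le j\le m),\qquad v^m_1+v^m_2\le t, \tag{2.2}$$

where absolute values are taken entrywise. If the $v^j$ are defined by equality, then $\|v^j\|=\|v\|$ and the angle of $v^j$ lies in $[0,\pi/2^{j+1}]$. Thus, when $\|v\|\le t$, the last inequality is violated by at most $2^{1-m}\|v\|$.

Conversely, suppose that each inequality in (2.2) is violated by at most $\eta$. Then $\|v\|\le\|v^0\|+2\eta$, $\|v^{j-1}\|\le\|v^j\|+2\eta$ and $\|v^m\|\le t+5\eta$. Hence $\|v\|\le t+(2m+7)\eta$.

Now take $\eta=N^{-C''}$ with a large constant $C''$, and take $m=O(\log N)$ so large that the given solution extends to a point violating (2.2) by at most $\eta/2$. Bound the original unknowns by $2N^C$ in absolute value. Bound the auxiliary unknowns by a power of $N$ that is at least twice their size at this point. Relax the inequalities (2.2) by $2\eta$. Round their coefficients to $O(\log N)$ bits, so that their values on this box change by at most $\eta/2$.

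The resulting system has $O(N\log N)$ inequalities and unknowns, and it has a solution with all slacks at least $\eta$. After shifting the unknowns and adding slack variables, it has the form of Lemma 2.3 with a matrix $[A\ \ I]$. The singular values of this matrix lie between 1 and $N^{O(1)}$. Lemma 2.3 gives a point that violates (2.2) by at most $4\eta$. This point violates the conic inequalities by $O(Nm\eta)$, which is at most $N^{-C'}$ for large $C''$. □

## 3 A proximal point algorithm for solving CP(F)

Let $\bar X$ be the solution set of (1.1), and let $P_k(x^k)$ be the unique solution of $\mathrm{CP}(F^k)$. We measure progress by the natural residual

$$r(x):=\|x-\Pi_{\mathcal K}(x-F(x))\|,$$

where $\Pi_{\mathcal K}$ is the projection onto $\mathcal K$.

**Algorithm 3.1**

Step 0. Choose a rational point $x^0$. Set $c_0:=1/2$ and $k:=0$.

Step 1. Compute $x^{k+1}$, with $O(2^k+\log n)$ binary places, such that $\|x^{k+1}-P_k(x^k)\|\le c_k$.

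Step 2. Set $c_{k+1}:=c_k^2$ and $k:=k+1$. Go to Step 1.

**Theorem 3.1** *Suppose that $\bar X\ne\emptyset$, and let $D:=\operatorname{dist}(x^0,\bar X)$. Then $\{x^k\}$ converges to a solution, $\|x^k\|\le\|x^0\|+2D+1$, and*

$$r(x^{k+1})\le(D+\|M\|+3)\,2^{-2^k}\quad\text{for all }k\ge0. \tag{3.1}$$

*Proof* Since $\sum_kc_k<1$, convergence follows from [19, Theorem 1]. Let $\bar x$ be the solution nearest to $x^0$, and put $p=P_k(x^k)$. Monotonicity gives

$$\|p-\bar x\|^2+\|p-x^k\|^2\le\|x^k-\bar x\|^2.$$

By induction $\|x^k-\bar x\|\le D+\sum_{j<k}c_j\le D+1$, and so $\|p-x^k\|\le D+1$. From $p=\Pi_{\mathcal K}(p-F^k(p))$ we obtain $r(p)\le c_k\|p-x^k\|$. Finally, $r$ is Lipschitz continuous with constant $2+\|M\|$. □

This part of the analysis is classical. The difficulty lies in Step 1, where the modulus of strong monotonicity is as small as the required accuracy. The next section gives a method whose cost is nearly linear in $\log(1/c_k)$.

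## 4 Rescaling method

In this section $F(x)=Mx+b$ is an arbitrary monotone affine mapping.

### 4.1 Centered mappings

The resolvent of $F$ is the affine mapping

$$(I+F)^{-1}(u)=Ju+a,\qquad J:=(I+M)^{-1},\quad a:=-Jb.$$

We identify it with the pair $(J,a)$. The graph of $F$ consists of the points

$$x=Ju+a,\qquad y=(I-J)u-a. \tag{4.1}$$

Monotonicity means that $\langle Ju,(I-J)u\rangle\ge0$ for all $u$, or equivalently that $\|2J-I\|\le1$. In particular, $\|J\|\le1$ and $\|I-J\|\le1$.

Put $d(F):=2Je+a-e$. This is the unique vector $d$ with $F(e+d)=e-d$. We call $F$ *centered* if $\|d(F)\|\le1/10$.

A *rescaling* is a pair $(g,s)$, where $s>0$ and $g$ is a product of maps $Q_w$ with $w\in\operatorname{int}\mathcal K$. Both $g$ and $g^T$ map $\mathcal K$ onto itself. The rescaled mapping

$$F^{(g,s)}(x):=s\,g^TF(gx)$$

is again monotone and affine. Applying $(g_1,s_1)$ and then $(g_2,s_2)$ amounts to applying $(g_1g_2,s_1s_2)$.

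We say that $(g,s)$ has *size at most $k$* if $s$ and the entries of $g$ are integer multiples of $2^{-k}$, and $\|g\|,\|g^{-1}\|,s,s^{-1}\le2^k$. Bounds on the size add under composition.

**Lemma 4.1**

(a) *If $y=F(x)$, then $\|d(F)\|\le\|x-e\|+\|y-e\|$.*

(b) *If $F$ is centered, then $\|a\|\le\sqrt\nu+1$.*

(c) *If $F^{(g,s)}$ is centered and $d=d(F^{(g,s)})$, then $x:=g(e+d)$ satisfies $x,F(x)\in\operatorname{int}\mathcal K$ and $\langle x,F(x)\rangle\le\nu/s$.*

*Proof* Let $d=d(F)$. Monotonicity between $(x,y)$ and $(e+d,e-d)$ gives $\|x-y-2d\|\le\|x+y-2e\|$. Thus $2\|d\|\le\|x-y\|+\|x+y-2e\|$, which implies (a). Item (b) follows from $a=d-(2J-I)e$.

In (c), the spectral values of $e\pm d$ are at least $0.85$, and $F(x)=s^{-1}g^{-T}(e-d)$. Hence both points are interior, and $\langle x,F(x)\rangle=(\nu-\|d\|^2)/s$. □

A *rule with factor $s$* is a procedure with the following property, for some integer $\beta=O(\log n)$. Given any $\beta$-bit approximation of the resolvent of a centered mapping $F$, it returns a rescaling $(g,s)$ of size at most $\beta$ such that $F^{(g,s)}$ is centered. The conclusion concerns the exact mapping $F$, whichever approximation was supplied. We now give two rules.

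### 4.2 A Newton step

The linearization of $x\circ y=e$ at $(e,e)$ is $x+y=2e$. So $d(F)$ is a Newton direction, and it can be read off from the resolvent.

**Lemma 4.2** *Let $\theta$ be the power of two with $1/40<\theta\sqrt\nu\le1/20$. There is a rule with factor $1+\theta$ that costs $\tilde O(n^2)$ bit operations.*

*Proof* Let $d=d(F)$. Compute $\tilde d$ with $O(\log n)$ binary places and $\|\tilde d-d\|\le0.01$. Put $w:=e+\tilde d/2$ and return $(Q_w,1+\theta)$.

We have $\|\tilde d\|\le0.11$, so its spectral values satisfy $|\lambda|\le0.156$. By Lemma 2.1, $\|Q_w\|,\|Q_w^{-1}\|\le1.2$, and the rescaling has size $O(\log n)$. The vectors $Q_w^{-1}(e+\tilde d)-e$ and $Q_w(e-\tilde d)-e$ have the same spectral vectors as $\tilde d$. Their spectral values are

$$-\frac{\lambda^2}{(2+\lambda)^2}\qquad\text{and}\qquad-\frac{\lambda^2(3+\lambda)}4,$$

which are at most $0.046|\lambda|$ and $0.124|\lambda|$ in absolute value. Therefore $\xi:=Q_w^{-1}(e+d)$ and $\eta:=Q_w(e-d)$ satisfy

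$$\|\xi-e\|+\|\eta-e\|\le0.17\cdot0.11+2\cdot1.2\cdot0.01<0.044.$$

The point $(\xi,(1+\theta)\eta)$ lies on the graph of the rescaled mapping $F'$. By Lemma 4.1(a), $\|d(F')\|\le0.044+\theta(\sqrt\nu+0.044)<0.1$. □

### 4.3 A linear programming step

In this subsection all factors of $\mathcal K$ are SOCs, so $\nu=q$. We write $x_i=(x_{i0},\bar x_i)$ for the blocks of $x$. We show that one low-accuracy linear program achieves the factor 2. The first lemma describes the next central point by conic inequalities.

**Lemma 4.3** *Let $F$ be centered.*

(a) *There is $x^\circ\in\operatorname{int}\mathcal K$ with $y^\circ:=F(x^\circ)=\frac12(x^\circ)^{-1}$. It satisfies $\langle x^\circ+y^\circ,e\rangle\le2\nu$, and its spectral values lie in $[1/(8\nu),4\nu]$.*

(b) *Let $0<\varepsilon\le1/(10\nu)$, $y=F(x)$ and $\langle x,y\rangle\le\nu/2+\varepsilon$. Suppose that, for some numbers $\sigma_i$ and $\tau_i$, each of the inequalities*

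$$\|(\bar x_i,\sigma_i)\|\le x_{i0},\quad \|(\bar y_i,\tau_i)\|\le y_{i0},\quad \|(\sigma_i-\tau_i,1,1)\|\le\sigma_i+\tau_i\qquad(1\le i\le q) \tag{4.2}$$

*is violated by at most $\varepsilon$. Then $\|x-x^\circ\|\le40\nu^2\sqrt\varepsilon$.*

*Proof* (a) If $x$ and $y=F(x)$ lie in $\mathcal K$, then monotonicity between $(x,y)$ and $(e+d,e-d)$ gives

$$0.85\,\langle x+y,e\rangle\le\langle x,y\rangle+\nu. \tag{4.3}$$

Hence the function $2\langle x,y\rangle-\sum_i\ln\delta(x_i)-\sum_i\ln\delta(y_i)$ attains its minimum on the nonempty open set where $x,y\in\operatorname{int}\mathcal K$. At a minimizer,

$$(2y-x^{-1})+M^T(2x-y^{-1})=0.$$

Take the inner product with $2x-y^{-1}$ and put $z=(2y)^{-1}$. This gives $\langle z^{-1}-x^{-1},x-z\rangle\le0$. By the strict concavity in Lemma 2.1(b), $x=z$, which proves existence.

Since $\langle x^\circ,y^\circ\rangle=\nu/2$, inequality (4.3) gives $\langle x^\circ+y^\circ,e\rangle\le2\nu$. The spectral values of $x^\circ$ and $y^\circ$ are then at most $4\nu$. Those of $x^\circ=(2y^\circ)^{-1}$ are consequently at least $1/(8\nu)$.

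(b) The numbers $\sigma_i+\varepsilon/2$ and $\tau_i+\varepsilon/2$ satisfy the third inequality in (4.2) exactly. So they are positive and their product is at least $1/2$. Put $x':=x+2\varepsilon e$ and $y':=y+2\varepsilon e$. The first two inequalities show that $x',y'\in\operatorname{int}\mathcal K$ and $\delta(x_i')\delta(y_i')\ge1/2$. By monotonicity and (a),

$$\langle x',y^\circ\rangle+\langle x^\circ,y'\rangle\le\langle x,y\rangle+\nu/2+4\varepsilon\nu\le\nu+5\varepsilon\nu.$$

Let $w^\circ:=(x^\circ)^{1/2}$, $\xi:=Q_{w^\circ}^{-1}x'$, $\eta:=2Q_{w^\circ}y'$ and $\gamma:=10\varepsilon\nu\le1$. Since $Q_{w^\circ}e=x^\circ$ and $2Q_{w^\circ}y^\circ=e$, the last inequality becomes

$$\sum_i(\xi_{i0}+\eta_{i0}-2)\le\gamma.$$

Lemma 2.1(b) gives $\delta(\xi_i)\delta(\eta_i)\ge1$. Thus $\xi_{i0}+\eta_{i0}\ge\xi_{i0}+1/\delta(\xi_i)\ge2$ for every $i$, and it follows that

$$\xi_{i0}+1/\delta(\xi_i)\le2+\gamma.$$

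In particular $\xi_{i0}\le3$. From $\delta(\xi_i)\le\xi_{i0}$ we get $(\xi_{i0}-1)^2\le3\gamma$. From $\delta+1/\delta\ge2$ we get $\xi_{i0}-\delta(\xi_i)\le\gamma$, and so $\|\bar\xi_i\|^2=\xi_{i0}^2-\delta(\xi_i)^2\le6\gamma$. Hence $\|\xi-e\|^2\le9\gamma\nu$, and

$$\|x-x^\circ\|\le4\nu\|\xi-e\|+2\varepsilon\sqrt\nu\le40\nu^2\sqrt\varepsilon.\qquad\square$$

**Lemma 4.4** *If all factors of $\mathcal K$ are SOCs, there is a rule with factor 2 that costs $\tilde O(n^{\bar\omega})$ bit operations.*

*Proof* Parametrize $(x,y)$ by $u$ as in (4.1). Put $S:=2J-I$ and $A:=S^TS$, so that $O\preceq A\preceq I$. Since $x+y=u$ and $x-y=Su+2a$,

$$4\langle x,y\rangle-2\nu=u^T(I-A)u-\ell(u),\qquad \ell(u):=2\nu+4a^TSu+4\|a\|^2. \tag{4.4}$$

Let $R$ be the matrix with block rows $2^{-(j+1)/2}(I-A^{2^j})$, $0\le j<m$. Applying the identity $I-A=\frac12(I-A)^2+\frac12(I-A^2)$ repeatedly, we obtain

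$$0\le u^T(I-A)u-\|Ru\|^2\le2^{-m}\|u\|^2. \tag{4.5}$$

Consider the system in $(u,\sigma,\tau)$ that consists of (4.2) and

$$\|(2Ru,\ \ell(u)-1)\|\le\ell(u)+1. \tag{4.6}$$

Inequality (4.6) is equivalent to $\|Ru\|^2\le\ell(u)$. By (4.4) and (4.5), the system has the solution $u=x^\circ+y^\circ$, $\sigma_i=\delta(x_i^\circ)$, $\tau_i=\delta(y_i^\circ)$. The entries of this solution and the coefficients of the system are bounded by a fixed power of $n$, independently of $m$.

Let $\varepsilon=n^{-C}$ with a large constant $C$, and take $m=O(\log n)$ large enough in terms of $C$. The system has $O(n\log n)$ rows. The matrices $A^{2^j}$ are obtained by repeated squaring, and each squaring multiplies a small error by at most 3. So the coefficients can be computed to accuracy $n^{-O(1)}$ from $O(\log n)$ bits of $(J,a)$, in $\tilde O(n^\omega)$ bit operations.

Apply Lemma 2.4 with a sufficiently large $C'$. The point it returns is bounded by a fixed power of $n$. Hence, by (4.4)–(4.6), the corresponding exact pair (4.1) satisfies the hypotheses of Lemma 4.3(b). We thus know $x^\circ$ to within $O(\nu^2n^{-C/2})$.

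By Lemma 4.3(a), formula (2.1) is Lipschitz continuous near $x^\circ$. So is the mapping $w\mapsto(Q_w^{-1}x^\circ,2Q_wy^\circ)$ near $w^\circ$, where its value is $(e,e)$. In both cases the Lipschitz constant and the reciprocal of the radius are bounded by fixed powers of $n$. For large $C$ we can therefore compute $w\in\operatorname{int}\mathcal K$, with $O(\log n)$ binary places, such that

$$\|Q_w^{-1}x^\circ-e\|+\|2Q_wy^\circ-e\|\le1/10.$$

Return $(Q_w,2)$. This rescaling has size $O(\log n)$, and the rescaled mapping is centered by Lemma 4.1(a). □

### 4.4 Recursion on the precision

Each rule reads only $O(\log n)$ bits of the current resolvent. Updating the resolvent at full precision after every step would nevertheless cost a time quadratic in the number of steps. The next lemma allows updates to be postponed. Its point is that the loss of precision is *additive* and proportional to the size of the rescaling.

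**Lemma 4.5** *There is an absolute integer constant $C_1$ with the following property. Let $k\ge\log n$, let $\|a\|\le2^k$, and let $(g,s)$ have size at most $k$. From any $(p+C_1k)$-bit approximation of the resolvent of $F$, a $p$-bit approximation of the resolvent of $F^{(g,s)}$ can be computed in $\tilde O(n^\omega(p+k))$ bit operations.*

*Proof* Put $H:=sgg^T$ and $B:=J+H(I-J)$. The eigenvalues of $H$ lie in $[2^{-3k},2^{3k}]$. Since $\langle Ju,(I-J)u\rangle\ge0$,

$$2^{3k}\|Bu\|^2\ge\|H^{-1/2}Bu\|^2\ge\|H^{-1/2}Ju\|^2+\|H^{1/2}(I-J)u\|^2\ge2^{-3k-1}\|u\|^2.$$

Hence $\|B^{-1}\|\le2^{3k+1}$.

The graph of $F^{(g,s)}$ consists of the points $x'=g^{-1}x$, $y'=sg^Ty$, with $(x,y)$ as in (4.1). For $u'=x'+y'$ we have $gu'=Bu-(H-I)a$. Solving for $u$ and substituting in $x'=u'-sg^Ty$ gives the new resolvent:

$$J'=I-sg^T(I-J)B^{-1}g,\qquad a'=sg^T\big[a-(I-J)B^{-1}(H-I)a\big]. \tag{4.7}$$

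Every factor in (4.7) has norm $2^{O(k)}$. Replace $(J,a)$ by the given approximation, which need not come from a monotone mapping. Then $B$ changes by at most $2^{3k+1-p-C_1k}$. For large $C_1$ the perturbed matrix is invertible, and its inverse has norm at most $2^{3k+2}$. Consequently the expressions (4.7) change by at most $2^{O(k)-p-C_1k}$, which is at most $2^{-p-1}$ for large $C_1$.

It remains to evaluate the perturbed expressions to within $2^{-p-1}$. This takes one application of Lemma 2.2 and a bounded number of matrix products, all with $O(p+k)$ bits. □

Fix a rule, and enlarge its parameter so that $\beta\ge1+\log n$. In the following algorithm $m$ is a power of two. The input is a $C_1m\beta$-bit approximation of the resolvent of a centered mapping $F$.

**Algorithm 4.1** (Advance by $m$ steps)

Step 0. If $m=1$, apply the rule and return its rescaling.

Step 1. Round the input to a $(C_1m\beta/2)$-bit approximation. Advance by $m/2$ steps from it, obtaining $(g_1,s_1)$.

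Step 2. From the unrounded input, compute by Lemma 4.5 a $(C_1m\beta/2)$-bit approximation of the resolvent of $F^{(g_1,s_1)}$.

Step 3. Advance by $m/2$ steps from this approximation, obtaining $(g_2,s_2)$.

Step 4. Return $(g_1g_2,s_1s_2)$, computed exactly.

**Theorem 4.1** *Let $F$ be centered, and let the rule have factor $s_0$. Algorithm 4.1 returns a rescaling $(g,s_0^m)$ of size at most $m\beta$ such that $F^{(g,s_0^m)}$ is centered. It applies the rule $m$ times and uses $\tilde O(n^\omega m)$ further bit operations.*

*Proof* We use induction on $m$. The case $m=1$ is the definition of a rule. For $m>1$, the induction hypothesis shows that $(g_1,s_1)$ has size at most $k:=m\beta/2$ and that $F^{(g_1,s_1)}$ is centered. By Lemma 4.1(b), $\|a\|\le2^k$. The input has precision $p+C_1k$ with $p=C_1m\beta/2$, so Lemma 4.5 applies in Step 2. The induction hypothesis then applies in Step 3, and composition gives the first assertion.

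A call with parameter $m'$ costs $\tilde O(n^\omega m'\beta)$ bit operations, apart from its recursive calls. There are $m/m'$ such calls, and $m'$ takes $1+\log m$ values. Since $\beta=O(\log n)$, the total is $\tilde O(n^\omega m)$. □

## 5 Bit complexity

We can now prove the main results. Put

$$W:=\begin{cases}n^{\bar\omega}&\text{if all factors of }\mathcal K\text{ are SOCs},\\ \sqrt\nu\,n^\omega&\text{otherwise.}\end{cases}$$

**Theorem 5.1** *Let $L$ be given. Let $F(x)=Mx+b$ be monotone, with rational entries of bit length at most $L$, and suppose that $\mathrm{CP}(F)$ has a solution $x^*$ with $\|x^*\|\le2^L$. Then, in $\tilde O(WL)$ bit operations, one can compute rational points $x,y\in\mathcal K$ with*

$$\|y-F(x)\|\le2^{-L},\qquad\langle x,y\rangle\le2^{-L}.$$

*If $F$ is strongly monotone with modulus at least $2^{-L}$, then in addition $\|x-x^*\|\le2^{-L}$.*

*Proof* We may assume $L\ge\log n$. Multiplying $x$ and $F$ by powers of two of magnitude $2^{\pm O(L)}$, we arrange that $\|M\|,\|b\|,\|x^*\|\le1/4$. Undoing this normalization multiplies errors by at most $2^{O(L)}$.

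To obtain a centered mapping we add one nonnegative variable $t$, as in [11]. Put $h:=e-F(e)$ and

$$\bar F(x,t):=\big(F(x)+th,\ \ 1+\langle h,e-x\rangle\big).$$

This mapping is monotone, and $\bar F(e,1)=(e,1)$. Hence it is centered with respect to $\mathcal K\times\Re_+$. Since $\|F(e)\|\le\sqrt\nu/2$,

$$\langle h,e-x^*\rangle\ge\nu/2-3\sqrt\nu/8\ge0.$$

So $z^*:=(x^*,0)$ solves $\mathrm{CP}(\bar F)$, and the last entry of $\bar F(z^*)$ is at least 1.

Let $C$ be a large constant. We run Algorithm 4.1 on $\bar F$ with the smallest $m$ for which $s:=s_0^m\ge2^{CL}$. For SOCCP we use the rule of Lemma 4.4, and $m=O(L)$. Otherwise we use the rule of Lemma 4.2, and $m=O(\sqrt\nu L)$. The initial resolvent is computed to $O(m\beta)$ bits by Lemma 2.2. By Theorem 4.1 the cost is $\tilde O(WL)$ in both cases.

Let $z=(\hat x,t)$ be the point given by Lemma 4.1(c), and put $\gamma:=(\nu+1)/s$. Both $z$ and $\bar F(z)$ lie in $\mathcal K\times\Re_+$, and

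$$\langle\hat x-x^*,M(\hat x-x^*)\rangle+\langle z,\bar F(z^*)\rangle+\langle z^*,\bar F(z)\rangle=\langle z,\bar F(z)\rangle\le\gamma. \tag{5.1}$$

The three terms on the left are nonnegative, and the second is at least $t$. Thus $\hat y:=F(\hat x)+th$ satisfies

$$\hat x,\hat y\in\mathcal K,\qquad\langle\hat x,\hat y\rangle\le\gamma,\qquad\|\hat y-F(\hat x)\|\le2\sqrt\nu\,\gamma.$$

If the normalized mapping is strongly monotone with modulus $c\ge2^{-O(L)}$, then (5.1) also gives $c\|\hat x-x^*\|^2\le\gamma$. Monotonicity of $\bar F$ between $z$ and $(e,1)$ shows that $\|\hat x\|,\|\hat y\|=O(\nu)$.

It remains to compute these points. We have $z=g((e,1)+d)$ with $d=d(\bar F^{(g,s)})$ and $\|g\|\le2^{m\beta}$. One more application of Lemma 4.5, with $p=O(m\beta)$, therefore gives $\hat x$ and $\hat y$ to within $2^{-CL}$. We add $2^{1-CL}e$ to both approximations, which places them in $\mathcal K$. For large $C$, undoing the normalization gives the stated bounds. □

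The Newton rule also applies to SOCCP. It gives $\tilde O(\sqrt q\,n^\omega L)$ bit operations and does not use Lemma 2.3.

Theorem 5.1 requires a bound on the norm of a solution. The proximal point algorithm removes the need to know one.

**Theorem 5.2** *Let $F$ be monotone and affine, and suppose that $\bar X\ne\emptyset$. Let the entries of $M$, $b$ and $x^0$ be rationals of bit length at most $L_0$. Algorithm 3.1 can be implemented so that its iterates converge to a solution and, for every $\varepsilon\in(0,1)$, an iterate with $r(x^k)\le\varepsilon$ is reached after $\tilde O(WL)$ bit operations in total, where*

$$L:=L_0+\log\big(2+\operatorname{dist}(x^0,\bar X)\big)+\log(1/\varepsilon).$$

*Proof* We may again assume $L\ge\log n$. By (3.1), it suffices to perform the iterations with $2^k=O(L)$. In these iterations the data of $F^k$ have $O(L)$ bits, by the bound on $\|x^k\|$ in Theorem 3.1.

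The mapping $F^k$ is strongly monotone with modulus $c_k=2^{-2^k}$. Its solution $p$ satisfies $0=\langle p,F^k(p)\rangle\ge c_k\|p\|^2-\|F^k(0)\|\|p\|$. This gives the computable bound $\|p\|\le\|F^k(0)\|/c_k$. Theorem 5.1 therefore carries out Step 1 in $\tilde O(WL)$ bit operations. There are $O(\log L)$ iterations, and convergence follows from Theorem 3.1. □

Under the local error bound assumed in [23], the distance to $\bar X$ is at most a constant times the residual. In that case Theorem 5.2 also bounds the cost of approaching the solution set.

Finally, we apply the method to the exact solution of linear programs. There $L$ has to be of the order of the bit length of a determinant.

**Corollary 5.1** *Suppose that the linear program $\min\{c^T\xi\mid A\xi\ge f,\ \xi\ge0\}$ has an optimal solution and integer data bounded by $U\ge2$ in absolute value. Let $n$ be the number of rows plus the number of columns of $A$. Then exact primal and dual optimal solutions can be computed in $\tilde O(n^{\bar\omega+1}\log U)$ bit operations.*

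*Proof* The optimality conditions have the form (1.1) with $\mathcal K=\Re^n_+$ and a skew-symmetric integer matrix $M$. Put $\Lambda:=n\log(nU)$. By the Goldman–Tucker theorem there is a strictly complementary solution. Let $\mathcal B$ be its support and $\mathcal N$ the complement. The polyhedron

$$\{(x,\lambda)\mid\lambda\ge1,\ x_{\mathcal B}\ge1,\ x_{\mathcal N}=0,\ (Mx+\lambda b)_{\mathcal B}=0,\ (Mx+\lambda b)_{\mathcal N}\ge1\}$$

is nonempty and has a vertex. By Cramer's rule, dividing this vertex by $\lambda$ gives a solution $x^*$ for which all entries of $x^*_{\mathcal B}$ and $F(x^*)_{\mathcal N}$ lie between $2^{-O(\Lambda)}$ and $2^{O(\Lambda)}$.

Run the method of Theorem 5.1 with $L=O(\Lambda)$ and this $x^*$, leaving the constant $C$ free. Here $g$ is diagonal, so $z_j\bar F_j(z)=(1-d_j^2)/s\ge0.99/s$. For $j\in\mathcal B$, inequality (5.1) gives $\bar F_j(z)\le\gamma/z_j^*$, and hence $z_j\ge0.99z_j^*/(\nu+1)$. The symmetric bounds hold for $j\in\mathcal N$.

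In the original scaling, the computed point $x$ therefore has the following properties. The entries of $x_{\mathcal B}$ and $F(x)_{\mathcal N}$ are at least $2^{-O(\Lambda)}$. The entries of $x_{\mathcal N}$ and $F(x)_{\mathcal B}$ are at most $2^{O(\Lambda)-CL}$ in absolute value. For large $C$ this identifies $\mathcal B$.

The system $M_{\mathcal{BB}}v=-b_{\mathcal B}$ is consistent. Choose a nonsingular submatrix of $M_{\mathcal{BB}}$ of maximal order. Keep the entries of $x_{\mathcal B}$ outside its columns, solve exactly for the others, and set $x_{\mathcal N}=0$. Fraction-free elimination does this in $\tilde O(n^\omega\Lambda)$ bit operations [21]. By Cramer's rule the point moves by at most $2^{O(\Lambda)-CL}$. For large $C$, the vectors $x_{\mathcal B}$ and $F(x)_{\mathcal N}$ remain positive, so the new point is an exact solution. □

For comparison, a bound of $\tilde O(n^{\bar\omega}L^2)$ at the same value of $L$ gives $\tilde O(n^{\bar\omega+2}\log^2U)$.

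## 6 Conclusions

We have shown that solvable monotone affine complementarity problems over second-order and semidefinite cones can be solved in time nearly linear in the number of digits. The bound is uniform over all instances and needs none of the regularity conditions used for genuine superlinear convergence in [23, 24]. For SOCCP, with the matrix multiplication bounds of [22], it agrees with the cost of one matrix inversion at the final precision.

The result has three limitations. First, it concerns bit operations. The number of arithmetic operations is still proportional to $L$, and nothing follows about exact semidefinite feasibility in polynomial time. Second, $F$ is affine. For nonlinear $F$, Theorem 5.1 applies to the affine subproblems of proximal Newton methods such as those in [12], but we prove no global bound for that case. Third, the analysis is theoretical, and we report no numerical experiments.

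It remains open whether the factor $\sqrt\nu$ can be removed for semidefinite cones. By Theorem 4.1, it would suffice to find a rule with a constant factor $s>1$ and cost $\tilde O(n^{\bar\omega})$. This is a question about accuracy $n^{-O(1)}$ only.
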